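# THE MINIMAX-OPTIMAL FORWARD PROCESS FOR DIFFUSION MODELS WITH GAUSSIAN REVERSE KERNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion model with Gaussian reverse kernels has a variational gap even when the kernels are learned perfectly. We determine, with the exact leading constant, how small the choice of forward process can make the worst-case gap. For $T$ steps and $d$-dimensional data with signal-to-noise ratio $\rho\ge1$ at the lowest noise level, the answer is $d\log(1+\rho)/(2w_T)$, where $w_1=1$, $w_2=e$, $w_3=e^2-e$, and $w_T\sim2T$. It is attained by erasing blocks of coordinates in a random orthonormal basis, with block sizes given in closed form. The lower bound matches whenever $T=o(d/\log d)$. It covers all matrix-valued Gaussian schedules, even those tuned to the data or adapted during sampling. It also covers nonlinear and non-Gaussian forward processes with polynomial width and polynomially many trainable bits. For $T\ge\log\rho$, every scalar schedule, including linear log-SNR, loses at least a factor of order $\log\rho$ in high dimension.

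## 1 INTRODUCTION

A denoising diffusion probabilistic model (DDPM; Ho et al., 2020) approximates each reverse transition of a noising process by a Gaussian. Anonymous (2026) studies the error left by the best such approximations. That paper proves a bound of order $d^3/T^2$ at fixed endpoints and shows that linear log-SNR minimizes the bound.

Minimizing an upper bound does not tell us how much of the error is unavoidable. Moreover, a scalar schedule is only one way to design a forward process. The noise could be anisotropic, adaptive, non-Gaussian, or learned. We optimize the worst-case error itself over these choices.

**Problem Setup.** Fix the first-step noise $\beta_1$, so that the final transition to the data costs the same for all processes being compared. After division by $\sqrt{\beta_1}$, the state to be generated is
$$S=U+W,\qquad U\sim\mu,\quad W\sim\mathcal N(0,I_d)\text{ independent of }U.$$
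We assume only that $\mu$ belongs to $\mathcal P_\rho:=\{\mu:\operatorname{tr}\operatorname{Cov}(\mu)\le\rho d\}$, and we write $\Lambda:=\log(1+\rho)$.

A *$T$-step forward process of width $n$* is any Markov kernel $Q$ from $S$ to a sequence $(Y_0,\dots,Y_T)$, indexed in the order of generation. The seed $Y_0$ is independent of $S$, the states $Y_1,\dots,Y_{T-1}$ lie in $\mathbb R^n$, and $Y_T=S$. The sequence need not be a Markov chain. Its *Gaussianization error* is
$$\mathcal E(\mu,Q):=\sum_{k=1}^T\mathbb E\Big[\inf_{g\text{ Gaussian}}D_{\rm KL}\big(\mathcal L(Y_k\mid Y_{<k})\,\|\,g\big)\Big],\tag{1}$$
where degenerate Gaussians are allowed. For a DDPM, (1) is the bulk error of Anonymous (2026) plus the error of the best Gaussian initialization.

We call $Q$ *linear-Gaussian* if, given $S$ and $Y_{<k}$, the state $Y_k$ has law $\mathcal N(H_kS+b_k,\Sigma_k)$, where $H_k,b_k,\Sigma_k$ are arbitrary measurable functions of $Y_{<k}$. This class contains all scalar and matrix-valued schedules, with or without randomization and feedback.

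Our question is:

> *Which forward process minimizes the worst-case Gaussianization error, and what is the minimum?*

The answer involves the function defined by $w(z)=0$ for $z<0$ and
$$w(z)=1+\int_{z-1}^zw(s)\,ds=\sum_{j=0}^{\lfloor z\rfloor}\frac{(j-z)^je^{z-j}}{j!},\qquad z\ge0.\tag{2}$$
This is the expected number of independent uniform variables on $[0,1]$ needed for their sum to exceed $z$. It is continuous and strictly increasing on $[0,\infty)$. Put $w_T:=w(T-1)$. Wald's identity gives $2T-2\le w_T\le2T$.

**Theorem 1 (Minimax Gaussianization error).** *Let $d,T\ge1$ and $\rho>0$.*

*(a) An explicit linear-Gaussian process $Q^\star$, depending only on $d$ and $T$, satisfies*
$$\mathcal E(\mu,Q^\star)\le\frac{d\Lambda}{2w_T}+\Lambda\qquad\text{for every }\mu\in\mathcal P_\rho.$$

*(b) Let $\mathcal Q$ be any nonempty finite set of $T$-step forward processes of width $n\ge d$, and put $\ell:=\log(2+d\Lambda+n+T+\log|\mathcal Q|)$. There is a single $\mu\in\mathcal P_\rho$ such that*
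$$\mathcal E(\mu,Q)\ge\frac{d\Lambda-4\sqrt{d\ell}}{2w_T}-C\ell$$
*for every $Q\in\mathcal Q$ and every $T$-step linear-Gaussian process $Q$ of any width. Here $C$ is an absolute constant.*

Suppose that $\rho\ge1$, that $n$ and $\log|\mathcal Q|$ are polynomial in $d$, and that $T=o(d/\log d)$. Then both bounds equal $(1+o(1))\,d\Lambda/(2w_T)$ as $d\to\infty$.

**Our Contributions.**

- **An optimal process in closed form.** The process $Q^\star$ erases random subspaces according to the schedule (7). Its reverse kernels need only a mean vector and one scalar variance per step.
- **A matching lower bound across forward processes.** In part (b), the process may be selected after seeing $\mu$. An architecture with $b$ trainable bits corresponds to $|\mathcal Q|\le2^b$, and the bound depends on $b$ only through $\log b$. Some restriction of this kind is necessary: an unrestricted encoder can transport $S$ invertibly to a Gaussian and achieve zero error with $T=2$.
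- **A separation from scalar schedules.** For $T\ge\log\rho$, the best scalar schedule has worst-case error at least $\log^2\rho/(17T)$ per dimension as $d\to\infty$ (Proposition 2). The optimum is about $\log\rho/(4T)$.

**Paper Structure.** Section 2 decomposes the error. Section 3 proves a one-step inequality, and Section 4 sums it along a random-subspace chain. Section 5 optimizes the schedule and proves Theorem 1(a). Section 6 proves Theorem 1(b), and Section 7 treats scalar schedules.

### 1.1 Related Work

For scalar schedules and data with a finite second moment, Benton et al. (2024) obtain pathwise discretization error of order $d/T$ times the squared log-SNR range. Reeves & Pfister (2025), Akhtar et al. (2026), and Anonymous (2026) show that matching covariances gives order $T^{-2}$ at fixed dimension. Aghapour et al. (2026) and Wainwright (2026) derive schedules from information-theoretic bounds. Learned and matrix-valued schedules are studied by Sahoo et al. (2024), Liu et al. (2026), and Pang et al. (2026). Montanari (2023) describes sampling through general observation processes, including linear measurements. To our knowledge, none of these works determines a minimax value over forward processes.

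Several ideas in our proofs come from earlier work.

- Reeves & Pfister (2016) and Reeves (2016) show that a fresh random measurement is nearly Gaussian given the previous ones, in compressed sensing with i.i.d. priors. Section 3 derives the version we need from the shortfall Hessian formula (Bertsimas et al., 2004) and Stam's (1959) inequality.
- The summation in Section 4 parallels the Riemann-sum description of masked diffusion error by Chen et al. (2025).
- The scalar optimization in Section 5 is the inspection game of Diamond (1982). We include a proof of its solution.
- Random codebooks of hidden rate, and cutoffs on codeword likelihood ratios, appear in query lower bounds (Xun & Price, 2026; Chen et al., 2026). Those bounds concern access to approximate scores of isotropic diffusion. Here the kernels know $\mu$ exactly, and the forward process varies.

## 2 PATHWISE KL DECOMPOSITION

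Let $g_k(\cdot\mid Y_{<k})$ be reverse kernels, and let $\widetilde P_S$ be the output law of the chain that draws the seed and then applies them. Data processing and the chain rule give
$$D_{\rm KL}(P_S\|\widetilde P_S)\le\sum_{k=1}^T\mathbb E\,D_{\rm KL}\big(\mathcal L(Y_k\mid Y_{<k})\,\|\,g_k\big).\tag{3}$$
The right side is the expected negative evidence lower bound minus $h(S)$. Its minimum over Gaussian kernels is $\mathcal E(\mu,Q)$, which moment matching attains whenever it is finite.

**Lemma 1 (Cost minus information).** *Let $c_k(x):=D_{\rm KL}(\mathcal L(Y_k\mid Y_{<k},U=x)\,\|\,g_k)$, a nonnegative function of $x$ and $Y_{<k}$. The right side of (3) equals*
$$\sum_{k=1}^T\mathbb E\,c_k(U)-I(U;S).$$

*Proof.* Inserting $\mathcal L(Y_k\mid Y_{<k})$ into the likelihood ratio shows that $\mathbb E\,c_k(U)$ is the $k$-th term of (3) plus $I(U;Y_k\mid Y_{<k})$. These mutual informations sum to $I(U;S)\le d\Lambda/2<\infty$. □

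## 3 ONE-STEP GAUSSIAN APPROXIMATION IN A RANDOM DIRECTION

In this section, $S=U+W$ lies in $\mathbb R^m$ with $m\ge2$, $W$ is an independent standard Gaussian, and $\mathbb E\|U\|^2<\infty$.

### 3.1 Two facts about integrated quantiles

For $a\ne0$, let $p_a$ and $q_a$ be the density and quantile function of $a^\top S$. Define $\Phi(t,a):=\int_t^1q_a(s)\,ds$ for $0<t<1$.

**Lemma 2 (Shortfall Hessian; proof in Appendix A.1).** *The function $\Phi(t,\cdot)$ is $C^2$ on $\mathbb R^m\setminus\{0\}$, and*
$$\nabla_a^2\Phi(t,a)=p_a(q_a(t))\operatorname{Cov}\big(S\mid a^\top S=q_a(t)\big).$$

**Lemma 3 (Stam's inequality in quantile form; proof in Appendix A.2).** *If $q\in L^2(0,1)$ is nondecreasing, nonzero, and has integral zero, then*
$$\int_0^1\log\Big(\int_t^1q\Big)\,dt\le\frac12\log\frac{\|q\|_2^2}{2\pi e}.$$

### 3.2 The one-step bound

Let $\theta$ be uniform on the unit sphere and independent of $S$. The variances per unobserved coordinate, before and after observing $\theta^\top S$, are
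$$\sigma^2:=\frac{\operatorname{tr}\operatorname{Cov}(S)}m,\qquad\sigma_+^2:=\frac{\operatorname{tr}\operatorname{Cov}(S\mid\theta,\theta^\top S)}{m-1}\ge1.$$

**Proposition 1 (One-step error and variance decrease).**
$$0\le\tfrac12\log(2\pi e\sigma^2)-h(\theta^\top S\mid\theta)\le\log\sigma^2-\mathbb E\log\sigma_+^2.\tag{4}$$

*Proof.* We may center $S$. The middle expression is the average over $\theta$ of $D_{\rm KL}(p_\theta\|\mathcal N(0,\sigma^2))$, so it is nonnegative.

The function $\Phi(t,\cdot)$ is homogeneous of degree one. On the unit sphere, its Euclidean Laplacian therefore equals $(m-1)\Phi$ plus its spherical Laplacian, and the latter averages to zero. Taking traces in Lemma 2 gives
$$\mathbb E_\theta\big[p_\theta(q_\theta(t))\,\sigma_+^2(\theta,q_\theta(t))\big]=\mathbb E_\theta\Phi(t,\theta)=\int_t^1\bar q,\qquad\bar q:=\mathbb E_\theta q_\theta.$$
The function $\bar q$ is strictly increasing, has integral zero, and satisfies $\|\bar q\|_2^2\le\mathbb E_\theta\|q_\theta\|_2^2=\sigma^2$.

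Take logarithms, apply Jensen's inequality in $\theta$, and integrate over $t$. For uniform $t$, the variable $q_\theta(t)$ has density $p_\theta$. Lemma 3 thus yields
$$-h(\theta^\top S\mid\theta)+\mathbb E\log\sigma_+^2\le\tfrac12\log\frac{\sigma^2}{2\pi e}.$$
Both terms on the left are finite, since $p_\theta\le1$, $\sigma_+^2\ge1$, and $S$ has a finite second moment. Rearranging proves (4). □

## 4 APPLICATION TO THE RANDOM-SUBSPACE CHAIN

Fix integers $0=d_0\le d_1\le\dots\le d_T=d$. The *random-subspace process* uses a Haar-distributed orthonormal basis $\theta_1,\dots,\theta_d$ as its seed and sets
$$Y_k:=\sum_{j\le d_k}(\theta_j^\top S)\,\theta_j.$$
Read in the noising direction, each step erases one block of coordinates.

Let $\mathcal F_j$ be generated by $(\theta_i,\theta_i^\top S)_{i\le j}$. For $0\le j<d$, define
$$\sigma_j^2:=\frac{\operatorname{tr}\operatorname{Cov}(S\mid\mathcal F_j)}{d-j},\qquad v_j:=\mathbb E\log\sigma_j^2.$$
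Set $v_d:=0$ and $\delta_j:=v_{j-1}-v_j$. At step $k$, we generate the new coordinates from the Gaussian with their conditional mean and covariance $\sigma_{d_{k-1}}^2I$. Let $\mathcal E_{\rm iso}\ge\mathcal E$ be the resulting right side of (3). Given the basis, the path and its endpoint determine each other. Hence $\mathcal E_{\rm iso}$ is also exactly the output KL divergence for a given basis, averaged over the basis.

**Theorem 2 (Error of any block schedule).** *For $\mu\in\mathcal P_\rho$, we have $\delta_j\ge0$ and $\sum_j\delta_j\le\Lambda$. Put $r_j:=d_k-j$ for $d_{k-1}<j\le d_k$. Then*
$$\frac12\sum_{j=1}^dr_j\delta_j\le\mathcal E_{\rm iso}\le\frac12\sum_{j=1}^dr_j\delta_j+\Lambda.\tag{5}$$

*Proof.* Let $h_j:=h(\theta_j^\top S\mid\mathcal F_{j-1},\theta_j)$ and $e_j:=\frac12(\log2\pi e+v_{j-1})-h_j$.

Given $\mathcal F_{j-1}$, the unobserved part of $S$ is again a square-integrable vector plus an independent standard Gaussian. The direction $\theta_j$ is uniform in that subspace and conditionally independent of $S$. Proposition 1 gives $0\le e_j\le\delta_j$ for $j<d$. The same holds for $j=d$, because $h_d\ge\frac12\log2\pi e$ and $v_{d-1}\ge0$. Also, $\sum_j\delta_j=v_0\le\Lambda$.

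Conditioning on later basis vectors does not change any of these conditional laws of $S$. For $j>i$, the average of $\theta_j^\top\operatorname{Cov}(S\mid\mathcal F_i)\theta_j$ given $\mathcal F_i$ is $\sigma_i^2$. The expected cross-entropy of block $k$ is therefore $\frac12(d_k-d_{k-1})(\log2\pi e+v_{d_{k-1}})$. Its conditional entropy is the sum of the $h_j$ in the block. Subtracting gives
$$\mathcal E_{\rm iso}=\sum_je_j+\frac12\sum_k\sum_{d_{k-1}<j\le d_k}(v_{d_{k-1}}-v_{j-1})=\sum_je_j+\frac12\sum_jr_j\delta_j.\qquad\square$$

## 5 SCHEDULE OPTIMIZATION

By (5), the data distributes a total weight of at most $\Lambda$ among the coordinates. The schedule pays for the distance from each weighted coordinate to the end of its block.

**The optimization problem.** For cut points $x_1,\dots,x_{T-1}\in[0,1]$, with $x_T:=1$, define the overshoot at $\xi\in[0,1)$ by
$$\operatorname{ov}(x,\xi):=\min\{x_k:x_k>\xi\}-\xi.$$
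We seek random cuts that minimize the largest expected overshoot. For $u$ uniform on $(0,1)$, let
$$x_k^u:=1-\frac{w(T-1-k+u)}{w_T},\qquad k=1,\dots,T.\tag{6}$$

**Lemma 4 (The inspection game, cf. Diamond, 1982; proof in Appendix A.3).**

*(a) For every $\xi\in[0,1)$, we have $\mathbb E_u\operatorname{ov}(x^u,\xi)\le1/w_T$, with equality if $\xi\le1-1/w_T$.*

*(b) There is a random variable $\xi^\star\in[0,1)$ such that $\mathbb E\operatorname{ov}(x,\xi^\star)\ge1/w_T$ for every choice of cuts $x$.*

The process $Q^\star$ is the random-subspace process with $u$ added to the seed and
$$d_k=\left\lceil d\left(1-\frac{w(T-1-k+u)}{w(T-1)}\right)\right\rceil,\qquad k=1,\dots,T.\tag{7}$$
For example, when $T=2$ it first reveals a fraction $1-e^{u-1}$ of the coordinates, up to rounding.

*Proof of Theorem 1(a).* Coordinate $j$ belongs to the first block $k$ with $x_k^u>(j-1)/d$. Hence
$$r_j=\lceil dx_k^u\rceil-j\le d\operatorname{ov}\big(x^u,(j-1)/d\big).$$
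Lemma 4(a) gives $\mathbb E_ur_j\le d/w_T$. The numbers $\delta_j$ do not depend on $u$, so averaging (5) proves the claim. □

## 6 OPTIMALITY AMONG FORWARD PROCESSES

The lower bound leads to the same game, with revealed information in place of revealed coordinates. A large codebook imitates a Gaussian prior until the observations carry enough information to identify the codeword. The step that crosses this threshold is still charged for all the information that it would reveal under the Gaussian prior. By Lemma 1, the excess over the codebook's entropy is error.

Throughout this section, put
$$B:=\frac{d\Lambda}2-2\sqrt{d\ell}-\ell.$$
We may assume $B\ge1$, since otherwise Theorem 1(b) is trivial for large $C$.

### 6.1 A Gaussian reference

Let $\gamma:=\mathcal N(0,\rho I_d)$, and let $\nu$ be $\gamma$ conditioned on the ball $\|x\|^2\le\rho d$. A chi-squared variable has median below its mean, so $\nu\le2\gamma$.

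Fix a process $Q$. Write $\mathbb P_\alpha$ and $\mathbb E_\alpha$ for probability and expectation when $U\sim\alpha$. Let $\Gamma$ be the law of the path when $U\sim\gamma$, with one-step conditional laws $\Gamma_k(\cdot\mid y_{<k})$. With $\varphi_s$ the density of $\mathcal N(0,sI_d)$, define
$$L_k(x):=\mathbb E_\Gamma\left[\frac{\varphi_1(S-x)}{\varphi_{1+\rho}(S)}\,\middle|\,Y_{\le k}\right]\in(0,\infty).$$
We compute these conditional expectations by composing the kernels $\Gamma_k$, so they are defined for all $x$ simultaneously.

The path depends on $U$ only through $S$. Therefore $L_k(x)$ is the density of $Y_{\le k}$ given $U=x$, relative to $\Gamma$. In particular, $L_0=1$ and
$$\mathcal L(Y_k\mid Y_{<k},U=x)=\frac{L_k(x)}{L_{k-1}(x)}\,\Gamma_k.\tag{8}$$

Let $\imath_k:=\log L_k(U)$ be the information density, and let $\bar\imath_k$ be its value clipped to $[0,B]$. For an integer $r\ge0$, let $\tau_r$ be the first $k\ge1$ with $\imath_k>r$, or $T$ if there is none. For fixed reverse kernels, define the stopped and truncated cost
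$$J_r(\alpha):=\mathbb E_\alpha\sum_{k=1}^{\tau_r}\min\{c_k(U),B\}.$$

**Lemma 5 (Cost dominates revealed information).** *For every forward process and all reverse kernels, $J_r(\nu)\ge\mathbb E_\nu\bar\imath_{\tau_r}-3$.*

*Proof.* Let $R_k:=\prod_{j\le k}(dg_j/d\Gamma_j)(Y_j)$, using the absolutely continuous part of each $g_j$. This is a nonnegative $\Gamma$-supermartingale starting at one. Given $U=x$, the sequence $1/L_k(x)$ is a positive martingale starting at one. The maximal inequality and $\mathbb P_\nu\le2\mathbb P_\gamma$ give
$$\mathbb E_\nu\max_k(\log R_k)_+\le2,\qquad\mathbb E_\nu\max_k(-\imath_k)_+\le1.\tag{9}$$

Let $\tau'$ be the largest $k\le\tau_r$ such that $c_j(U)\le B$ for all $1\le j\le k$, allowing $\tau'=0$. The event $\{k\le\tau'\}$ is determined by $(U,Y_{<k})$. On this event, (8) shows that $c_k(U)$ is the conditional mean of the $k$-th increment of $\imath_k-\log R_k$. That increment is integrable: its conditional mean is at most $B$, and the negative part of a log-likelihood ratio has mean at most one. Summing and using (9),
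$$\mathbb E_\nu\sum_{k\le\tau'}c_k(U)=\mathbb E_\nu[\imath_{\tau'}-\log R_{\tau'}]\ge\mathbb E_\nu(\imath_{\tau'})_+-3.$$
If $\tau'=\tau_r$, then $(\imath_{\tau'})_+\ge\bar\imath_{\tau_r}$. If $\tau'<\tau_r$, the sum defining $J_r$ contains an additional term $B\ge\bar\imath_{\tau_r}$. □

### 6.2 The hard distribution

**Lemma 6 (Codebooks imitate the reference; proof in Appendix A.4).** *There is an absolute constant $C_0$ with the following property. For each integer $0\le r\le B+1$, there is an empirical measure $\mu_r$ of $M_r:=\lceil e^{r+C_0\ell}\rceil$ points in the ball $\|x\|^2\le\rho d$ such that*
$$J_r(\mu_r)\ge J_r(\nu)-2$$
*simultaneously for all processes in Theorem 1(b) and all Gaussian reverse kernels.*

*Proof of Theorem 1(b).* Take $\xi^\star$ from Lemma 4(b), and set
$$r:=\lceil B\xi^\star\rceil,\qquad\mu:=\mathbb E_r\mu_r.$$
This measure is supported in the ball, so $\mu\in\mathcal P_\rho$. Counting its atoms gives
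$$I(U;S)\le H(U)\le\log(B+2)+\mathbb Er+C_0\ell+1.$$

Fix any process covered by the theorem and any Gaussian reverse kernels. Since $c_k\ge0$, we have $\sum_k\mathbb E_\mu c_k(U)\ge\mathbb E_rJ_r(\mu_r)$. By Lemmas 1, 5, and 6, the right side of (3) is at least
$$\mathbb E_r\mathbb E_\nu[\bar\imath_{\tau_r}-r]-C_1\ell\tag{10}$$
for an absolute constant $C_1$. In (10), the pair $(U,Y)$ has law $\mathbb P_\nu$ and is independent of $\xi^\star$.

The final information density is the same for every process:
$$\imath_T=\frac{d\Lambda}2+\frac{\|S\|^2}{2(1+\rho)}-\frac{\|W\|^2}2.$$
Under $\mathbb P_\gamma$, both $\|S\|^2/(1+\rho)$ and $\|W\|^2$ have law $\chi_d^2$. Each of the events $\chi_d^2\le d-2\sqrt{d\ell}$ and $\chi_d^2\ge d+2\sqrt{d\ell}+2\ell$ has probability at most $e^{-\ell}$ (Laurent & Massart, 2000). Hence $\mathbb P_\nu(\imath_T<B)\le4e^{-\ell}\le4/B$.

Fix $(U,Y)$ with $\imath_T\ge B$, and take the cuts $x_k:=\bar\imath_k/B$, so that $x_T=1$. The definition of $\tau_r$ implies $x_{\tau_r}>\xi^\star$. Therefore
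$$\bar\imath_{\tau_r}-r\ge B\operatorname{ov}(x,\xi^\star)-1.$$
By Lemma 4(b), the right side has average at least $B/w_T-1$ over $\xi^\star$. When $\imath_T<B$, the left side is at least $-B-1$. Thus the expectation in (10) is at least $B/w_T-9$. Substituting the value of $B$ and minimizing over the kernels completes the proof. □

**Remark 1 (Richer reverse kernels).** Gaussianity of the kernels enters only through the counting step in Appendix A.4. Suppose instead that each kernel is selected, as an arbitrary function of $\mu$ and the past, from a fixed list of $2^b$ laws. The count is then at most $2^b(m+1)^2$ on $m$ points. For $Q\in\mathcal Q$, the lower bound follows with $n$ replaced by $n+b$. Mixtures or other kernels specified by polynomially many bits therefore do not improve the leading term.

## 7 COMPARISON WITH SCALAR SCHEDULES

Up to rescaling its states, a DDPM has $Y_k=t_kU+W_{t_k}$. Here $(W_t)$ is Brownian motion with $W_1=W$, and $0=t_0\le\dots\le t_T=1$ are the relative signal-to-noise ratios. We call such a process *scalar*.

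**Proposition 2 (Scalar schedules are suboptimal; proof in Appendix A.5).** *For fixed $\rho>1$ and $T\ge1$,*
$$\liminf_{d\to\infty}\frac1d\sup_{\mu\in\mathcal P_\rho}\inf_{Q\text{ scalar}}\mathcal E(\mu,Q)\ge\frac T2\log\cosh\left(\frac{\log\rho}{2T}\right).$$

For $T\ge\log\rho$, the inequality $\log\cosh x\ge x^2/2-x^4/12$ bounds the right side below by $\log^2\rho/(17T)$. By Theorem 1, the corresponding limit over all linear-Gaussian processes is exactly $\log(1+\rho)/(2w_T)$. The gap persists even though the scalar schedule is tuned to the data and uses full covariance matrices, while $Q^\star$ needs neither.

## 8 CONCLUSION

To leading order, the unavoidable worst-case Gaussianization error is a fraction $1/w_T$ of the Gaussian channel capacity $\frac d2\log(1+\rho)$. Erasing random subspaces attains this value. Feedback, data-dependent linear noise, and learned encoders of polynomial size do not improve it.

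The result has three limits. First, we do not determine the minimax value when $T$ is of order $d$ or larger. At fixed dimension and $T\to\infty$, the known $T^{-2}$ bounds eventually improve on Theorem 1(a). Second, the lower bounds concern the pathwise error (1). For processes with latent noise, the output KL can be smaller (Jiao et al., 2025). Third, we set aside learning and computation, and conditional means given random projections may be harder to learn than ordinary denoisers.

## AI USE STATEMENT

The results and text were produced by an AI system. No experiments were run.

## A PROOFS OF RESULTS FROM THE MAIN TEXT

### A.1 Proof of Lemma 2

Let $F(y,a):=\mathbb E(a^\top S-y)_+$, and let $F^x$ be the same expectation given $U=x$. Write $\hat a=a/\|a\|$ and $z=(a^\top x-y)/\|a\|$. Let $\phi$ and $N$ be the standard normal density and distribution function. Direct calculation gives
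$$\partial_yF^x=-N(z),\qquad\nabla_aF^x=xN(z)+\hat a\phi(z).$$
Given $U=x$ and $a^\top S=y$, the vector $S$ has law $\mathcal N(x-z\hat a,I-\hat a\hat a^\top)$. Differentiating once more, with $\nabla_az=(x-z\hat a)/\|a\|$, therefore gives
$$\nabla^2_{(y,a)}F^x=\frac{\phi(z)}{\|a\|}\,\mathbb E\big[(-1,S)^{\otimes2}\mid U=x,\ a^\top S=y\big].$$
Its norm is at most a constant times $(m+\|x\|^2)/\|a\|$. By dominated convergence and Bayes' rule, $F$ is $C^2$ with Hessian $p_a(y)\,\mathbb E[(-1,S)^{\otimes2}\mid a^\top S=y]$.

The quantile solves $F_y(q_a(t),a)=t-1$, and $F_{yy}>0$, so it is $C^1$ in $a$. Since $\Phi(t,a)=(1-t)q_a(t)+F(q_a(t),a)$, we obtain $\nabla_a\Phi=F_a$ and
$$\nabla_a^2\Phi=F_{aa}-F_{ay}F_{ya}/F_{yy},$$
evaluated at $y=q_a(t)$. This is the stated formula. □

### A.2 Proof of Lemma 3

The function $f(t):=\int_t^1q$ is concave, is positive on $(0,1)$, and vanishes at both endpoints. Let $M:=\max f$. A change of variables on each side of the maximum gives
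$$\int_0^1|f'|\sqrt{\log(M/f)}=2\int_0^M\sqrt{\log(M/s)}\,ds=\sqrt\pi\,M.$$
By Cauchy–Schwarz, $\pi M^2\le\|q\|_2^2\,(\log M-\int\log f)$. Thus $\int\log f\le\log M-\pi M^2/\|q\|_2^2$. The right side is largest at $M^2=\|q\|_2^2/(2\pi)$, where it equals the claimed bound. □

### A.3 Proof of Lemma 4

The case $T=1$ is immediate with $\xi^\star=0$. Assume $N:=T-1\ge1$.

*Part (a).* If $\xi>1-1/w_T$, the overshoot is at most $1-\xi<1/w_T$. Otherwise, write $\xi=1-w(z)/w_T$ with $z\in[0,N]$. The first cut above $\xi$ corresponds to the largest point of $u+\mathbb Z$ below $z$, which is uniform on $(z-1,z)$. By (2), the expected overshoot is
$$\frac1{w_T}\Big(w(z)-\int_{z-1}^zw\Big)=\frac1{w_T}.$$

*Part (b).* The Stieltjes measure $dw$ has a unit atom at zero and density $w'(z)=w(z)-w(z-1)$ on $(0,\infty)$. Let $\zeta$ have law $dw/w_T$ on $[0,N]$, and set
$$\xi^\star:=1-w(N-\zeta)/w_T\in[0,1-1/w_T].$$
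Let $\omega:=dw\otimes dw$. In the quadrant $s,t\ge0$, define a triangle, a strip, and a family of rectangles:
$$\triangle:=\{s+t\le N\},\qquad\Sigma:=\{N-1<s+t\le N\},\qquad R_z:=[0,z]\times[0,N-z].$$

Given any cuts, lower those among $x_1,\dots,x_N$ that exceed $1-1/w_T$ to this value, and allow ties in the definition of overshoot. This cannot increase the overshoot at $\xi^\star$. Write the resulting cuts as $x_k=1-w(z_k)/w_T$ with $z_k\in[0,N]$. Then
$$w_T\operatorname{ov}(x,\xi^\star)\ge w(N-\zeta)-\max\{w(z_k):z_k\le N-\zeta\},$$
where an empty maximum is zero. The right side is the $dw$-measure of the section of $\triangle\setminus\bigcup_kR_{z_k}$ at $t=\zeta$. Averaging over $\zeta$ gives
$$w_T^2\,\mathbb E\operatorname{ov}(x,\xi^\star)\ge\omega\Big(\triangle\setminus\bigcup_kR_{z_k}\Big)\ge\omega(\Sigma)-\sum_{k=1}^N\omega(\Sigma\cap R_{z_k}).\tag{11}$$

The function $z\mapsto\omega(\Sigma\cap R_z)$ is Lipschitz on $[0,N]$. Its derivative is, almost everywhere,
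$$w'(z)\,[w(N-z)-w(N-z-1)]-w'(N-z)\,[w(z)-w(z-1)]=0.$$
Hence the last expression in (11) does not depend on the cuts.

To evaluate it, use the cuts (6), for which $\{z_k\}=\{u,u+1,\dots,u+N-1\}$. A point $(s,t)$ lies in $R_z$ exactly when $z\in[s,N-t]$. These rectangles therefore cover $\triangle\setminus\Sigma$ and are disjoint within $\Sigma$. Ties have probability zero, so both inequalities in (11) are equalities. Averaging over $u$ and using the equality in part (a) shows that the last expression in (11) is $w_T$. □

### A.4 Proof of Lemma 6

We use two standard results. The classes below have Borel parametrizations, so the suprema involved are universally measurable.

First, the positivity sets of a $D$-dimensional affine space of real functions have VC dimension at most $D$. They therefore induce at most $(m+1)^D$ subsets of any $m$ points (Dudley, 1999).

Second, suppose that a class $\mathcal A$ induces at most $(m+1)^D$ subsets of any $m$ points. Let $\hat\nu$ be the empirical measure of $M$ independent draws from $\nu$. Vapnik's relative deviation inequality (Anthony & Shawe-Taylor, 1993) states that
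$$\mathbb P\Big(\exists A\in\mathcal A:\ \nu(A)-\hat\nu(A)>\eta\sqrt{\nu(A)}\Big)\le4(2M+1)^De^{-M\eta^2/4}.$$
Set $\varepsilon:=1/(TB)$ and $\Delta(\mathcal A):=\sup_{A\in\mathcal A}[(1-\varepsilon)\nu(A)-\hat\nu(A)]_+$. Since $\eta\sqrt v\le\varepsilon v+\eta^2/(4\varepsilon)$, we have $\mathbb P(\varepsilon M\Delta(\mathcal A)>t)\le4(2M+1)^De^{-t}$. Integrating the tail gives
$$\mathbb E\exp\big(\varepsilon M\Delta(\mathcal A)/2\big)\le5(2M+1)^D.\tag{12}$$

**Reduction to sets.** For $k\le T$, the event $\{k\le\tau_r\}$ is $\{\max_{j<k}L_j(U)\le e^r\}$. Changing measure to $\Gamma$ and applying the layer-cake formula gives, for every prior $\alpha$,
$$J_r(\alpha)=\sum_{k=1}^T\mathbb E_\Gamma\int_0^{e^r}\!\!\int_0^B\alpha(A_{k,s,t})\,dt\,ds,\tag{13}$$
where
$$A_{k,s,t}:=\Big\{x:L_{k-1}(x)>s,\ \ c_k(x)>t,\ \ \max_{j<k}L_j(x)\le e^r\Big\}.$$
For a fixed process, step, and past $y=y_{<k}$, let $\mathcal A_{Q,k,y}$ collect these sets as $s$, $t$, and the Gaussian $g_k$ vary. We show that (12) applies with $D:=(T+2)(n+2)^2$.

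**Counting for an arbitrary process.** Write $K_x$ for the law (8), and put $c^g(x):=D_{\rm KL}(K_x\|g)$. All the laws $K_x$ are equivalent to $\Gamma_k$.

Suppose that $c^g$ and $c^{g_0}$ are each finite somewhere. Then $\Gamma_k$ is absolutely continuous with respect to both Gaussians. This forces them to have the same affine support, on which $\log(dg_0/dg)$ is a quadratic polynomial. Finite divergence from a Gaussian implies a finite second moment. Hence $c^g$ and $c^{g_0}$ are finite on the same set of $x$, and on this set
$$c^g(x)=c^{g_0}(x)+\int\log\frac{dg_0}{dg}\,dK_x.$$
The functions $c^g-t$ thus lie in an affine space of dimension at most $\binom{n+2}2$. A Gaussian with $c^g\equiv\infty$ contributes only the whole space as $\{c^g>t\}$. The sets $\{L_{k-1}>s\}$ are nested, and the last constraint in $A_{k,s,t}$ is fixed. Multiplying the counts gives at most $(m+1)^D$ subsets of $m$ points.

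**Counting for all linear-Gaussian processes at once.** For such a process, induction on $k$ shows that $(S,Y_k)$ is Gaussian given $Y_{<k}$ under $\Gamma$. Hence every $\log L_j$ is a quadratic polynomial in $x$. Also, $K_x$ is Gaussian with mean affine in $x$ and covariance independent of $x$, so $c^g$ is quadratic or identically infinite.

Every $A_{k,s,t}$ therefore belongs to one fixed class $\mathcal A_{\rm lin}$: the subsets of $\mathbb R^d$ defined by two strict and $T$ weak quadratic inequalities. This class also induces at most $(m+1)^D$ subsets of $m$ points.

**Choosing the codebook.** For $Q\in\mathcal Q$, let
$$\bar\Delta_Q:=\frac1T\sum_{k=1}^T\mathbb E_\Gamma\,\Delta(\mathcal A_{Q,k,Y_{<k}}).$$
Neither $\Gamma$ nor these classes depend on the sample. By Jensen's inequality, (12) holds for $\bar\Delta_Q$ as well. Markov's inequality and a union bound give a sample of size $M=M_r$ for which $\Delta(\mathcal A_{\rm lin})$ and all the $\bar\Delta_Q$ are at most
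$$\Delta_*:=\frac2{\varepsilon M_r}\log\big(6(|\mathcal Q|+1)(2M_r+1)^D\big).$$
Let $\mu_r$ be its empirical measure. By (13) and $J_r(\nu)\le TB$,
$$J_r(\mu_r)\ge(1-\varepsilon)J_r(\nu)-TBe^r\Delta_*\ge J_r(\nu)-1-TBe^r\Delta_*.$$
Each of $T+2$, $n+2$, $B+1$, and $\log|\mathcal Q|$ is at most $e^\ell$, and $\ell\ge1$. It follows that $TBe^r\Delta_*\le C'(1+C_0)e^{(8-C_0)\ell}$ for an absolute constant $C'$. This is at most one when $C_0$ is large enough. □

### A.5 Proof of Proposition 2

Let $Z_t:=tU+W_t$ and $A_t:=\operatorname{Cov}(U\mid Z_t)$. Given $Z_t$, an increment of length $\delta$ has covariance $\delta I_d+\delta^2A_t$. Lemma 1 and the Gaussian KL formula give
$$\mathcal E=\frac12\sum_{k=1}^T\mathbb E\log\det\big(I_d+(t_k-t_{k-1})A_{t_{k-1}}\big)-I(U;S).\tag{14}$$
This is a summed form of the entropy representation of Anonymous (2026).

We use the soft-covering theorem (Han & Verdú, 1993). Let $a,b>0$ and $R>\frac12\log(1+a/b)$. Take the empirical measure of $\lceil e^{dR}\rceil$ independent $\mathcal N(0,aI_d)$ points and convolve it with $\mathcal N(0,bI_d)$. Then its expected total variation distance from $\mathcal N(0,(a+b)I_d)$ tends to zero as $d\to\infty$.

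**Construction.** We use a superposition code (Cover, 1972). Fix $1<\rho'<\rho$ and an integer $L\ge1$. Put
$$\eta:=\frac{\log\rho'}L,\qquad s_l:=\rho'e^{-l\eta},\qquad R:=\frac12\log\frac{1+e^\eta}2+\eta^2.$$
Soft covering and the law of large numbers provide independent vectors $U_1,\dots,U_L$, each taking at most $\lceil e^{dR}\rceil$ values, such that $\mathbb E\|U_l\|^2\le d(s_{l-1}-s_l)+o(d)$ and
$$\operatorname{TV}\big(\mathcal L(U_l)*\mathcal N(0,2s_lI_d),\ \mathcal N(0,(s_{l-1}+s_l)I_d)\big)=o(1).\tag{15}$$
Let $U:=U_1+\dots+U_L+G$, where $G$ is an independent standard Gaussian. Since $s_L=1$, its law belongs to $\mathcal P_\rho$ for large $d$. Moreover,
$$I(U;S)\le dLR+\tfrac d2\log2+o(d).\tag{16}$$

**Posterior covariance.** For $t\in[0,1]$, let $l\ge0$ be the least index with $ts_l\le1$. Put $V:=U_{l+1}+\dots+U_L+G$ and $\delta:=1/s_1-1/s_0$, so that $1/(t+\delta)\ge s_{l+1}$. Apply (15) to the layers $L,L-1,\dots,l+1$ in turn. At layer $j$, the Gaussian variance already present is $s_j+1/(t+\delta)\ge2s_j$. We conclude that $V+\mathcal N(0,I_d/(t+\delta))$ is within $o(1)$ in total variation of $\mathcal N(0,(s_l+1/(t+\delta))I_d)$, uniformly in $t$.

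Let $Z'_s:=sV+W_s$. The law of $Z'_t$ given $Z'_{t+\delta}$ is that of a Brownian bridge, whatever the law of $V$. The pair $(Z'_t,Z'_{t+\delta})$ is therefore within $o(1)$ of its counterpart for $V\sim\mathcal N(0,s_lI_d)$. With probability $1-o(1)$, the conditional law of the increment given $Z'_t$ is then within $o(1)$ of a Gaussian with covariance $(\delta+\delta^2a)I_d$, where $a:=s_l/(1+ts_l)$.

A real random variable within $o(1)$ of a Gaussian in total variation has at least $1-o(1)$ times its variance. To see this, truncate the square in $\operatorname{Var}X=\frac12\mathbb E(X-X')^2$, with $X'$ an independent copy. Applying this in every direction gives $\operatorname{Cov}(V\mid Z'_t)\succeq(a-o(1))I_d$ with probability $1-o(1)$.

Now $\operatorname{Cov}(V\mid Z'_t)=\operatorname{Cov}(U\mid Z_t,U_1,\dots,U_l)$. The choice of $l$ also gives $a\ge e^{-\eta}a_*(t)$, where
$$a_*(t):=\min\Big\{\frac{\rho'}{1+t\rho'},\ \frac1{2t}\Big\}.$$
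The law of total covariance and the concavity of $\log\det$ yield, uniformly in $t,c\in[0,1]$,
$$\tfrac1d\,\mathbb E\log\det(I_d+cA_t)\ge\log(1+ca_*(t))-\eta-o(1).\tag{17}$$

**Summation.** As $L\to\infty$, we have $LR+\frac12\log2\to\frac14\log\rho'+\frac12\log2=\frac12\int_0^1a_*$. By (14), (16), and (17), $\mathcal E/d$ is at least
$$\frac12\sum_{k=1}^T\left[\log\big(1+(t_k-t_{k-1})a_*(t_{k-1})\big)-\int_{t_{k-1}}^{t_k}a_*\right],$$
up to an error that vanishes uniformly over schedules as $d\to\infty$ and then $L\to\infty$.

Let $h_k$ be the length of $[\log t_{k-1},\log t_k]\cap[-\log\rho',0]$, so that $\sum_kh_k=\log\rho'$. Direct integration shows that the $k$-th bracket equals $\log\cosh(h_k/2)$, whether the step lies below, above, or across $1/\rho'$. By convexity, the displayed expression is at least $\frac T2\log\cosh(\log\rho'/(2T))$. Letting $\rho'\uparrow\rho$ completes the proof. □
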